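# Selfish Peer Offloading Keeps All Feasible Energy Budgets under Ergodic Workloads If and Only If Deficit Prices Are Unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the autonomous OPEN algorithm of Chen, Zhou and Xu, $N$ small-cell base stations play a Nash equilibrium of an offloading game in every slot. Each weighs its own energy deficit and ignores the deficits of the stations that host its tasks. This paper asks how much weight a host's deficit must receive. We use their M/M/1 model without per-slot caps, with bounded inputs that stay a fixed margin below capacity. Each sender may price each host by any nondecreasing function of that host's deficit. On every network, equilibrium play keeps all feasible long-term budgets under stationary ergodic inputs if and only if all these functions are unbounded. Thus the original rule fails, while charging guests any share $\theta\in(0,1]$ of the host's own price succeeds. Discounts are nevertheless costly. For fixed $N$, control parameter $V\ge1$ and budgets with uniform slack, the worst-case deficit is $\Theta(V\theta^{-(N-1)})$ and the worst-case delay is $\Theta(\theta^{-(N-1)/2})$. With no discount, i.i.d. inputs and no transfer delay, the long-term delay is at most $N/(2\sqrt N-1)$ times the optimum plus $O(1/V)$. This factor is asymptotically tight.

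## I. Introduction

Small-cell base stations (SBSs) with edge servers can relieve one another by exchanging tasks over a local area network (LAN). Their owners commit only limited energy to this service. Chen, Zhou and Xu [1] proposed the OPEN framework, which records the overspending of each SBS in a deficit queue and uses that queue as an energy price. In its autonomous version, OPEN-Autonomous, the SBSs minimize their own costs and play a Nash equilibrium in each slot.

This version has an unusual feature. A deficit queue is filled by all the tasks that an SBS processes, but it discourages only that SBS's own tasks. The host cannot refuse guests, and the guests do not see its deficit. It is therefore natural to ask: *how much must a selfish SBS care about the deficits of its peers for the budgets to be kept?*

The usual drift-plus-penalty analysis does not answer this question. First, an equilibrium does not minimize the drift bound, and a multiplicative loss in that bound translates into a loss of budget. Second, when senders see different prices for the same server, the deficits no longer act as Lagrange multipliers. Third, selfish SBSs may fill the LAN with useless exchanges and crowd out the transfers that the budgets require.

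In this paper, we answer the question for the model of [1] without per-slot caps and with inputs uniformly below capacity. Our contributions are the following.

1) We characterize the nondecreasing pricing rules that keep every feasible budget under stationary ergodic inputs. On any network, they are exactly the rules whose $N^2$ price functions are all unbounded (Theorem 1). Growth rates and equilibrium selection are irrelevant, and no slack in the budgets is needed.

2) For budgets with slack, we determine the worst-case cost of charging guests less than the host charges itself (Theorems 2 and 3). The discount compounds $N-1$ times. For fixed $N$, a share $\theta$ gives deficits of order $V\theta^{-(N-1)}$. A logarithmic guest price gives a tower of $N-1$ exponentials.

3) Without a discount and for i.i.d. inputs, we bound the long-term price of anarchy (PoA) by $N/(2\sqrt N-1)$, up to explicit additive terms, when the LAN is faster than all servers combined (Theorem 4). If the LAN can saturate, the PoA is unbounded already for three SBSs (Theorem 5).

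Section II discusses related work and Section III gives the model. Sections IV–VI present the three contributions, Section VII works out an example, and Section VIII concludes. Longer proofs are in the appendices.

## II. Related Work

**Table I. Guarantees for constraints under equilibrium play**

| Feature | OPEN-Autonomous [1] | Game control [3] | This paper |
|---|---|---|---|
| Game | Peer offloading | Strongly monotone | Peer offloading |
| Environment | Random | Fixed, noisy gradients | Stationary ergodic |
| Prices | Own deficit only | Common multipliers | Any unbounded rule |
| Constraints covered | Large energy surplus | Slater condition | All feasible budgets |

Deficit queues come from Lyapunov optimization [2]. The deficit bound for OPEN-Autonomous [1, Theorem 6] has denominator $\varrho\epsilon-(\varrho-1)\bar E^{\max}$, where $\varrho$ is a per-slot PoA, $\epsilon$ is the energy surplus and $\bar E^{\max}$ is the largest budget. It is informative only if $\epsilon>(1-1/\varrho)\bar E^{\max}$. For the value $\varrho=2.42$ measured in [1], this requires a surplus of about 59%.

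Tolls that induce a target equilibrium of a fixed routing game are studied in [4]. The closest work on online prices is by Chandak, Bistritz and Bambos [3], who steer strongly monotone games to linear constraints. Harks [5] identified the curvature condition that guarantees monotonicity in atomic splittable congestion games. The M/M/1 delay violates it near saturation, and our proofs use no monotonicity of the game.

Our stability argument is related to the subset inequalities and priority rules of conservation laws [6]. A Lyapunov function that is a maximum over subsets, with constants depending on their cardinality, was used for broadcasting in [7]. We use an additive variant. Sharp stability conditions for coupled queues are given in [8] when each service rate decreases in the other queue lengths, which we do not assume. The main new step here is to show that selfish equilibria approximate priority rules despite the shared LAN.

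For static load balancing with $K$ dispatchers, Ayesta, Brun and Prabhu [9] placed the PoA between $K/(2\sqrt K-1)$ and $\sqrt K$. Two server classes are treated in [10]. Our delay bound uses a variational argument in the spirit of local smoothness [11], and it also shows that the lower bound of [9] is exact. Harmful mutual forwarding among selfish nodes was studied by Kameda and Pourtallier [12], and Theorem 5 exploits a similar effect.

## III. System Model

### A. Network and workload model

There are $N\ge2$ SBSs, indexed by $\mathcal N=\{1,\dots,N\}$, with service rates $\mu_j>0$. We choose the time unit so that $\sum_j\mu_j=1$. The LAN has mean transfer time $\tau\ge0$ and capacity $c=1/\tau\in(0,\infty]$. For a vector $v$ and a set $\mathcal S$, write $v(\mathcal S)=\sum_{j\in\mathcal S}v_j$.

In slot $t$, SBS $i$ receives workload $\phi_i^t\ge0$, and $\Phi^t=\phi^t(\mathcal N)$. Its *allowance* $b_i^t$ is its per-slot energy budget minus its radio energy in that slot. We choose the energy unit so that one unit of workload costs one unit of energy. Throughout, the input $(\phi^t,b^t)$ satisfies

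$$\Phi^t\le1-\delta,\qquad \sum_j(\phi_j^t-\mu_j)^+\le c-\delta,\qquad |b_j^t|\le\bar b \tag{1}$$

for some constants $\delta\in(0,1]$ and $\bar b$. The first two conditions say that finite delay is attainable with a uniform margin. Individual SBSs may be overloaded.

### B. Peer offloading and energy deficits

SBS $i$ assigns $\beta_{ij}\ge0$ to server $j$, with $\sum_j\beta_{ij}=\phi_i$. Define

$$\omega_j=\sum_i\beta_{ij},\quad \lambda_i=\phi_i-\beta_{ii},\quad \lambda=\sum_i\lambda_i,\quad r_j=\mu_j-\omega_j,\quad r_0=c-\lambda .$$

A profile $\beta$ is *feasible* if all the slacks $r_0,\dots,r_N$ are positive. The delay costs are

$$D_i=\sum_j\frac{\beta_{ij}}{r_j}+\frac{\lambda_i}{r_0},\qquad D=\sum_iD_i .$$

We omit the uplink delay, which no decision affects. We also omit the per-slot caps $E_{\max}$ and $D_{\max}$, as do the explicit solutions in [1, Theorems 1 and 4].

The deficit queues start at zero and satisfy $q_j(t+1)=[q_j(t)+\omega_j^t-b_j^t]^+$. The budgets are *kept* if

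$$\limsup_{T\to\infty}\frac1T\sum_{t<T}(\omega_j^t-b_j^t)\le0\quad\text{for all }j .$$

This holds whenever $q(T)/T\to0$. The budgets are *feasible* if some sequence of feasible profiles, chosen with full knowledge of the future, keeps them.

### C. Problem formulation

**Definition 1.** A *pricing rule* is a family of nondecreasing functions $P_{ij}:[0,\infty)\to[0,\infty)$. In slot $t$, SBS $i$ minimizes $D_i+\sum_jp_{ij}\beta_{ij}$, where $p_{ij}=P_{ij}(q_j(t))$. An *equilibrium trajectory* plays some feasible Nash equilibrium in every slot.

OPEN-Autonomous is the rule $P_{ii}(q)=q/V$ and $P_{ij}=0$ for $j\ne i$. Prices may be paid to the host or merely imputed, since a host's receipts do not depend on its own strategy.

Define the marginal costs

$$m_{ij}=\frac1{r_j}+\frac{\beta_{ij}}{r_j^2},\qquad g_i=\frac1{r_0}+\frac{\lambda_i}{r_0^2},\qquad M_{ij}=m_{ij}+p_{ij}+\mathbf 1\{j\ne i\}\,g_i , \tag{2}$$

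and let $\alpha_i=\min_jM_{ij}$. Each cost is convex in the player's own strategy. Hence a feasible profile is an equilibrium exactly when

$$\beta_{ij}>0\ \Longrightarrow\ M_{ij}=\alpha_i . \tag{3}$$

Equivalently, $\sum_{i,j}M_{ij}(\hat\beta_{ij}-\beta_{ij})\ge0$ for every nonnegative $\hat\beta$ with the same row sums.

**Lemma 1.** *Under (1), if all prices lie in $[0,a]$, then a feasible equilibrium exists. Every such equilibrium satisfies $D\le C_0\sqrt{1+a}$, where $C_0$ depends only on $N$ and $\delta$.*

*Proof.* See Appendix A. ∎

## IV. Pricing Rules That Keep the Budgets

### A. Characterization

For a nonempty set $\mathcal S$ with complement $\mathcal R$, define its *forced load*

$$f(\mathcal S)=\max\Big\{0,\ \ \Phi-\mu(\mathcal R),\ \ \phi(\mathcal S)+\sum_{j\in\mathcal R}(\phi_j-\mu_j)^+-c\Big\}.$$

Every feasible profile satisfies

$$\omega(\mathcal S)\ge f(\mathcal S). \tag{4}$$

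The second term reflects the capacity of $\mathcal R$. For the third, use $\omega(\mathcal S)\ge\sum_{i\in\mathcal S}\beta_{ii}=\phi(\mathcal S)-\lambda+\sum_{j\in\mathcal R}\lambda_j$ and $\lambda_j\ge(\phi_j-\mu_j)^+$.

**Theorem 1.** *Fix any network and any pricing rule.*

*(a) For a stationary ergodic input, the budgets are almost surely feasible if and only if*

$$\mathbb E f^0(\mathcal S)\le\mathbb E\,b^0(\mathcal S)\quad\text{for all nonempty }\mathcal S. \tag{5}$$

*(b) If every $P_{ij}$ is unbounded and a stationary ergodic input satisfies (5), then almost surely every equilibrium trajectory has $q(T)/T\to0$.*

*(c) If some $P_{ij}$ is bounded, there is a constant input whose budgets can be kept with positive slack but are kept by no equilibrium trajectory. If $i\ne j$, the input can be chosen so that doing no offloading keeps them.*

*Proof.* See Appendix B. ∎

By part (c), on every network OPEN-Autonomous can break budgets that would be kept if it were switched off. By part (b), a guest price as weak as $\ln\ln(e+q)$ keeps every budget that a clairvoyant controller could keep.

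### B. Priority and drift

Part (b) rests on two lemmas. The first says that a group of sufficiently expensive servers receives almost nothing beyond its forced load.

**Lemma 2.** *Let $\eta\in(0,1]$, $a\ge0$ and $\mathcal S\neq\emptyset$. Suppose that, for all $i$, we have $p_{ij}\le a$ when $j\notin\mathcal S$ and $p_{ij}>14\eta^{-4}(1+a)$ when $j\in\mathcal S$. Then every equilibrium satisfies $\omega(\mathcal S)\le f(\mathcal S)+N^2\eta$.*

*Proof.* See Appendix A. ∎

We next build a Lyapunov function that only ever examines sets with such a price gap. Fix $\eta\in(0,1]$ and an integer $W\ge1$. In $W$ slots, a queue changes by at most $\Delta=W(1+\bar b)$. Let $\underline P=\min_{i,j}P_{ij}$ and $\overline P=\max_{i,j}P_{ij}$. If all $P_{ij}$ are unbounded, we can choose $a_N,\dots,a_1\ge2\Delta$, in this order, so that

$$\underline P(a_k-\Delta)>14\eta^{-4}\big(1+\overline P(a_{k+1}+\Delta)\big),\qquad 1\le k<N. \tag{6}$$

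Define

$$L(q)=\max_{\mathcal S\subseteq\mathcal N}\Big\{q(\mathcal S)-\sum_{k=1}^{|\mathcal S|}a_k\Big\},\qquad Z_t=\max_{\mathcal S\ne\emptyset}\sum_{s=t}^{t+W-1}\big(f^s(\mathcal S)-b^s(\mathcal S)\big).$$

Then $L\ge0$, $L(0)=0$ and $q_j\le a_1+L(q)$.

**Lemma 3.** *On every equilibrium trajectory,*

$$L(q(t+W))\le\big[L(q(t))+Z_t+WN^2\eta\big]^+ .$$

*Proof.* Let $\mathcal S$ attain the maximum at time $t+W$, and let $k=|\mathcal S|$. If $k=0$, the left side is zero. Otherwise, removing or adding one element cannot increase the value. Hence $q_j(t+W)\ge a_k$ for $j\in\mathcal S$, and $q_j(t+W)\le a_{k+1}$ for $j\notin\mathcal S$.

Throughout the window, the queues in $\mathcal S$ are therefore at least $a_k-\Delta>0$, and the others are at most $a_{k+1}+\Delta$. By (6) and Lemma 2, $\omega^s(\mathcal S)\le f^s(\mathcal S)+N^2\eta$ in each slot. For $k=N$ this is trivial, because $f(\mathcal N)=\Phi$.

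No queue in $\mathcal S$ is truncated at zero during the window. So $q(\mathcal S)$ grows by at most $Z_t+WN^2\eta$. Using the same set as a candidate at time $t$ completes the proof. ∎

## V. The Cost of Discounting Guests

Let $V\ge1$, and let $\pi$ be an increasing, 1-Lipschitz bijection of $[0,\infty)$. We study the rule

$$P_{ii}(q)=q/V,\qquad P_{ij}(q)=\pi(q/V)\quad(j\ne i). \tag{7}$$

For $C\ge1$, define

$$y_0=0,\qquad y_{n+1}=\pi^{-1}\big(C(1+y_n)\big),\qquad \Psi_C=y_{N-1}. \tag{8}$$

An input has *uniform slack* $(W,\epsilon)$, with $\epsilon\in(0,1]$, if $Z_t\le-\epsilon W$ for all $t$. By (4), this holds if some schedule underspends every budget by $\epsilon W$ in each window of $W$ slots.

**Theorem 2.** *Suppose the input has uniform slack. There is a constant $C$, depending only on $N,\delta,\bar b,W,\epsilon$, such that every equilibrium trajectory of (7) satisfies*

$$q_j(t)\le V\Psi_C,\qquad D^t\le C\sqrt{\Psi_C}\qquad\text{for all }j,t .$$

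*For an i.i.d. input satisfying (5) strictly, both bounds hold in expectation on measurable trajectories. In that case $C$ depends only on the network and the input distribution.*

**Theorem 3.** *Consider $N$ identical servers and $\tau\le1/4$. There is a periodic input with uniform slack, depending only on $N$, with the following property. For all $\pi$ and all $V\ge1$, every equilibrium trajectory of (7) satisfies*

$$q_N(t)\ge V\Psi_1,\qquad D^t\ge\sqrt{\Psi_1/N}$$

*on a set of slots of lower density at least $1/(2N)$.*

*Proof.* See Appendix C for both theorems. ∎

For $\pi(z)=\theta z$ we have $\Psi_C=\sum_{n=1}^{N-1}(C/\theta)^n$. This gives the tight orders $V\theta^{-(N-1)}$ and $\theta^{-(N-1)/2}$. For $\pi(z)=\ln(1+z)$ we have $1+y_{n+1}=e^{C(1+y_n)}$, so both $\Psi_1$ and $\Psi_C$ are towers of $N-1$ exponentials.

The cause is a cascade. SBS $k+1$ can repel the tasks of SBS $k$ only when its discounted price exceeds the full price that SBS $k$ charges itself. Its own full price is then much higher, so it pushes tasks onto SBS $k+2$.

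**Remark 1.** The harm comes from the mismatch between the two prices. If hosts also charge themselves only $\theta q/V$, Theorem 2 applies with $\pi(z)=z$ and parameter $V/\theta$. It gives deficits $O(V/\theta)$ and delay $O(1)$. Thus, for $N\ge3$ and small $\theta$, making every SBS more careful about its own energy increases the worst-case deficit.

## VI. Price of Anarchy without a Discount

We now take $P_{ij}(q)=q/V$ for all $i,j$. For an i.i.d. input, let $D^{\rm opt}$ be the infimum of $\mathbb ED$ over stationary randomized policies with $\mathbb E\omega_j\le\mathbb Eb_j$ for all $j$. This is the standard benchmark of [1], [2]. Put

$$\rho_N=\frac N{2\sqrt N-1},\qquad B=\frac N2(1+\bar b)^2 .$$

**Theorem 4.** *Let the input be i.i.d. and let $\tau<1$. Suppose each equilibrium is selected measurably from past and current inputs. Then for every $T$,*

$$\frac1T\sum_{t<T}\mathbb ED^t\le\rho_N\Big(D^{\rm opt}+\frac{\tau}{(1-\tau)^2}+\frac BV\Big).$$

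*Conversely, there are networks with $\tau=0$ and constant inputs on which, for every $V$, an equilibrium trajectory has delay at least $(1-o(1))\rho_ND^{\rm opt}$ as $N\to\infty$.*

*Proof.* See Appendix D. ∎

The comparison is with the optimum for the *same* budgets. The bound in [1, Theorem 6] compares with a policy for reduced budgets and has no explicit factor. Some restriction on the LAN is necessary.

**Theorem 5.** *For every $R>0$, there are a three-SBS network and a constant input with uniform slack such that, for every $V$, every equilibrium trajectory satisfies $\liminf_T\frac1T\sum_{t<T}D^t\ge R\,D^{\rm opt}$.*

*Proof.* See Appendix E. ∎

## VII. An Example with Identical SBSs

The simulations of [1] use identical servers and identical budgets. OPEN-Autonomous can fail in that setting too. In unnormalized units, let

$$N=3,\qquad \mu_j=10,\qquad c=2,\qquad \phi=(3,3,0),\qquad b_j=2.02 .$$

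The budgets are kept with slack if SBSs 1 and 2 each send $0.99$ to SBS 3.

With zero guest prices, every equilibrium has $\omega_3<1.9$. Suppose otherwise. By symmetry, assume $u=\beta_{13}\in[0.95,2]$. The LAN capacity gives $\beta_{12}<0.1$, so $r_2\ge8.8-u$. Also $r_3\le8.1$. Therefore

$$m_{13}\ge\frac{8.1+u}{8.1^2}>\frac1{8.8-u}+\frac{0.1}{(8.8-u)^2}\ge m_{12}.$$

The middle inequality compares a linear function with a convex one, so it suffices to check the endpoints. At $u=0.95$ the two sides are about $0.138$ and $0.129$. At $u=2$ they are about $0.154$ and $0.149$. Thus $M_{13}>M_{12}$, contradicting (3).

It follows that $q_1(t)+q_2(t)\ge0.06t$. Both SBSs retain some workload, so $q_i/V\le M_{i3}\le1+2/r_0^2$ for $i=1,2$. Hence

$$D^t\ge 2/r_0-1\ge\sqrt{2(0.03t/V-1)^+}-1 .$$

For every $V$, the deficit grows linearly and the delay diverges. With any share $\theta\in(0,1]$ and $V\ge1$, both stay bounded by Theorem 2.

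## VIII. Conclusion

We determined which deficit prices let selfish SBSs keep all feasible energy budgets. Unbounded prices are necessary and sufficient, but a discount for guests can compound across the whole network. Equal prices avoid this, and on a fast LAN they have a worst-case delay factor of about $\sqrt N/2$. The analysis assumes, as does [1], that SBSs reach a per-slot equilibrium and update their queues honestly. Manipulation of the queues and LANs with several bottlenecks remain to be studied.

## Appendix A. Proofs of Lemmas 1 and 2

Both lemmas follow from one trichotomy. It allows overestimated slacks, which the existence proof needs.

**Lemma 4.** *Let $\beta\ge0$ have row sums $\phi_i$, with $\Phi\le1$. Let $r_0\in(0,\infty]$, and let $r_j\in(0,1]$ satisfy $r_j\ge\mu_j-\omega_j$. Suppose (3) holds with these numbers in (2) and nonnegative prices. Let $\mathcal R\ne\emptyset$ satisfy $p_{ij}\le a$ for all $i$ and all $j\in\mathcal R$. For $\eta\in(0,1]$ and $A=14\eta^{-4}(1+a)$, at least one of the following holds.*

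*(i) $r_k<\eta$ for all $k\in\mathcal R$.*

*(ii) $\alpha_i\le A$ for all $i$.*

*(iii) $r_0\le\eta$; $\beta_{ij}=0$ whenever $i\ne j$ and $p_{ij}>A$; and $\lambda_j\le(\phi_j-\mu_j)^++N\eta$ for all $j\in\mathcal R$.*

*Proof.* Note that $m_{ij}\le2/r_j^2$. Suppose (i) fails, and pick $k\in\mathcal R$ with $r_k\ge\eta$. Put $H=a+2/\eta^2$, so that $H\le7H/\eta^2\le A$. Every $i$ satisfies $\alpha_i\le M_{ik}\le H+g_i$. By (3),

$$\beta_{ij}>0,\ i\ne j\ \Longrightarrow\ m_{ij}+p_{ij}\le H. \tag{9}$$

Let $Y=3H/\eta^2\ge1$. If $r_0^{-2}\le Y$, then $g_i\le2Y$ and $\alpha_i\le7H/\eta^2$, which gives (ii).

Otherwise $r_0<Y^{-1/2}\le\eta$, and (9) gives the second claim of (iii). For the third claim, take $j\in\mathcal R$. We may assume $\lambda_j>\eta$. Since SBS $j$ offloads,

$$3H/\eta=\eta Y\le g_j\le\alpha_j\le M_{jj}\le2/r_j^2+a .$$

As $a\le H/\eta$, this yields $r_j^2\le\eta/H\le\eta^2$. By (9), each $i\ne j$ has $\beta_{ij}\le Hr_j^2\le\eta$. Hence

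$$\beta_{jj}\ge\mu_j-r_j-(N-1)\eta\ge\mu_j-N\eta,$$

and so $\lambda_j\le\phi_j-\mu_j+N\eta$. ∎

*Proof of Lemma 2.* The case $\mathcal S=\mathcal N$ is trivial. Otherwise apply Lemma 4 with the true slacks and $\mathcal R=\mathcal N\setminus\mathcal S$.

- In case (i), $\omega(\mathcal S)\le\Phi-\mu(\mathcal R)+N\eta$.
- In case (ii), $M_{ij}>A\ge\alpha_i$ for $j\in\mathcal S$, so $\omega(\mathcal S)=0$.
- In case (iii), $\mathcal S$ hosts no guests and $\lambda\ge c-\eta$. Hence

$$\omega(\mathcal S)=\phi(\mathcal S)-\lambda+\sum_{j\in\mathcal R}\lambda_j\le f(\mathcal S)+\eta+(N-1)N\eta .$$

Each bound is at most $f(\mathcal S)+N^2\eta$. ∎

*Proof of Lemma 1.* Take $\mathcal R=\mathcal N$, $\eta=\delta/(2N^2)$ and $A$ as in Lemma 4. Choose $0<\zeta<\min\{1/A,c,\mu_1,\dots,\mu_N\}$, and replace each slack in (2) by its maximum with $\zeta$. The map $\beta\mapsto(M_{ij})$ is then continuous on the compact convex set of nonnegative matrices with row sums $\phi_i$. A variational inequality for a continuous map on such a set has a solution [13, Ch. I, Theorem 3.1]. So some $\beta$ satisfies (3) with the modified slacks.

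Apply Lemma 4. Case (i) gives $1-\Phi<N\eta<\delta$, contradicting (1). Case (iii) requires $c<\infty$ and gives $c\le\lambda+\eta\le c-\delta+(N^2+1)\eta<c$. Hence (ii) holds.

Consider a server, or the LAN, with load $w>0$ and modified slack $r$. Its largest user contributes at least $w/N$, so (3) gives

$$1/r+w/(Nr^2)\le A .$$

Thus $r\ge1/A>\zeta$. Unused resources also have slack above $\zeta$. The modification is therefore inactive, and $\beta$ is a feasible equilibrium.

The same argument applies to any feasible equilibrium with its true slacks. It gives $w/r\le\sqrt{NAw}\le\sqrt{NA}$, and hence $D\le(N+1)\sqrt{NA}$. ∎

## Appendix B. Proof of Theorem 1

*Part (b).* Fix $W$ and $\eta$. Lemma 3 gives

$$L(q(t+W))-L(q(t))\le Z_t^++WN^2\eta .$$

Sum over $t<T$. Since $L$ changes by at most $N(1+\bar b)$ per slot, the left side sums to $W\,L(q(T))+O(1)$. By the ergodic theorem, outside a null set that depends only on the input,

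$$\limsup_{T\to\infty}\frac{q_j(T)}T\le\limsup_{T\to\infty}\frac{L(q(T))}T\le\frac{\mathbb EZ_0^+}W+N^2\eta .$$

By (5), the ergodic theorem and bounded convergence, $\mathbb EZ_0^+/W\to0$ as $W\to\infty$. The trajectory does not depend on $W$ or $\eta$, so we may let $W\to\infty$ and $\eta\to0$.

*Part (a).* Necessity follows from (4) and the ergodic theorem. Sufficiency follows from Lemma 1 and part (b), applied to any unbounded rule.

*Part (c).* Let $P_{ij}\le\bar p$, and let $\sigma>0$ be small. Only SBS $i$ has workload.

*Case I: $i\ne j$.* Set $\phi_i=\mu_i-\sigma$, $b_i=\mu_i$, and $b_k=\sigma$ for $k\ne i$. Doing no offloading keeps all budgets with slack $\sigma$. Suppose an equilibrium has $\lambda\le N\sigma$. Then $\beta_{ii}>0$ and $r_i\le(N+1)\sigma$, so

$$\frac1{(N+1)\sigma}\le\alpha_i\le M_{ij}\le\frac{\mu_j}{(\mu_j-N\sigma)^2}+\frac{\tau}{(1-\tau N\sigma)^2}+\bar p .$$

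This is false for small $\sigma$. In every slot, the other SBSs therefore process more than $N\sigma$, against a total allowance of $(N-1)\sigma$.

*Case II: $i=j$.* Set $\phi_i=\min\{c,1-\mu_i\}-\sigma$, $b_i=\sigma$, and $b_k=1$ for $k\ne i$. Offloading everything in proportion to the rates $\mu_k$ keeps the budgets with slack. Suppose an equilibrium has $\omega_i\le2\sigma$. Then SBS $i$ offloads, and either $r_0\le3\sigma$ or $\sum_{k\in\mathcal N\setminus\{i\}}r_k\le3\sigma$. Hence

$$\frac1{3\sigma}\le\alpha_i\le M_{ii}\le\frac{\mu_i}{(\mu_i-2\sigma)^2}+\bar p ,$$

which is false for small $\sigma$. So $\omega_i>b_i+\sigma$ in every slot. ∎

## Appendix C. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Since $\pi(z)\le z$, we have $\underline P(q)=\pi(q/V)$ and $\overline P(q)=q/V$. Take $\eta=\epsilon/N^2$, $\Gamma=14\eta^{-4}$ and $C=\Gamma(1+4\Delta)$. With $y_n$ from (8), set

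$$a_N=2\Delta,\qquad a_k=Vy_{N-k}-\Delta\quad(k<N).$$

For $k<N$ we have $a_k\ge C-\Delta\ge2\Delta$. Write $y=y_{N-k-1}$. The Lipschitz property and $V\ge1$ give

$$\underline P(a_k-\Delta)\ge C(1+y)-2\Delta>\Gamma(1+y+3\Delta)\ge\Gamma\big(1+\overline P(a_{k+1}+\Delta)\big).$$

So (6) holds. Since $Z_t+WN^2\eta\le0$, Lemma 3 gives $L(q(nW))=0$ for all $n$. Therefore $q_j(t)\le a_1+\Delta=V\Psi_C$. All prices are at most $\Psi_C$, and Lemma 1 gives the delay bound after enlarging $C$.

In the i.i.d. case, $\mathbb EZ_0/W$ has a negative limit. Choose $W$ and $\eta$ with $\mathbb EZ_0+WN^2\eta<0$, and define $C$ and the $a_k$ from them as above. Lemma 3 gives $L(q(nW))\le U_n$, where

$$U_0=0,\qquad U_{n+1}=[U_n+X_n]^+,\qquad X_n=Z_{nW}+WN^2\eta .$$

The $X_n$ are i.i.d., bounded and of negative mean. Kingman's bound [14] gives $\mathbb EU_n\le\operatorname{Var}(X_0)/(2|\mathbb EX_0|)$, which does not depend on $V$ or $\pi$. Moreover, $\max_jq_j(t)\le V\Psi_C+U_{\lfloor t/W\rfloor}$. Since $\Psi_{C+x}\ge\Psi_C+x$, enlarging $C$ gives the expected deficit bound. Lemma 1 and Jensen's inequality give the expected delay bound. ∎

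*Proof of Theorem 3.* Let $u=1/N$ be the service rate, and put $\sigma=1/(16N^3)$.

*Step 1: the input.* A period consists of $N$ slots, called phases. In phase $k$, only SBS $k$ has workload, namely $\phi_k=(k-\tfrac12)u$. The allowances are constant:

$$b_j=\frac{(N-j+\frac12)u+\sigma}N .$$

Condition (1) holds with $\delta=u/2$ and $\bar b=1$. Since $c\ge4$, we have $f(\mathcal S)=(\Phi-\mu(\mathcal N\setminus\mathcal S))^+$.

In phase $k$, let $\hat\omega$ put load $u$ on each of the servers $1,\dots,k-1$ and load $u/2$ on server $k$. In every phase, $f(\mathcal S)\le\hat\omega(\mathcal S)$, with equality for each tail $\mathcal S_l=\{l+1,\dots,N\}$. Over a period, $\hat\omega_j$ sums to $Nb_j-\sigma$. Thus the input has uniform slack $(N,\sigma/N)$, and the queues are bounded by Theorem 2.

*Step 2: good periods.* For $k<N$, let $e_k$ be the equilibrium load on $\mathcal S_k$ in phase $k$ of a given period. In that phase, $\hat\omega(\mathcal S_k)=0$. Applying (4) in the other phases shows that $q(\mathcal S_k)$ grows by at least $e_k-N\sigma$ over the period.

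Since the queues are bounded, the upper long-run average of $e_k$ is at most $N\sigma$. So the periods with $e_k>u/8$ have upper density at most $8N^2\sigma=1/(2N)$. Call a period *good* if $e_k\le u/8$ for all $k<N$. Good periods have lower density at least $1/2$.

*Step 3: the cascade.* Fix a good period with slots $t_1,\dots,t_N$, and write $z_k=q_k(t_k)/V$. With a single sender $k$, we have $m_{kj}=u/r_j^2$ and $g_k\le\tau/(1-\tau)^2\le4/9$.

In phase $k<N$, we have $\omega_k\ge3u/8$ and $\omega_{k+1}\le u/8$. Hence

$$m_{kk}-m_{k,k+1}-g_k\ge N\Big(\frac{64}{25}-\frac{64}{49}\Big)-\frac49>2 .$$

Since $M_{kk}\le M_{k,k+1}$, it follows that $\pi(q_{k+1}(t_k)/V)\ge z_k+2$. A queue falls by at most 1 per slot, so $\pi(z_{k+1})\ge z_k+1$.

The Lipschitz property gives $\pi^{-1}(x+x')\ge\pi^{-1}(x)+x'$ for $x,x'\ge0$. By induction, $z_k\ge y_{k-1}+z_1$, with $C=1$ in (8). In particular,

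$$z_N\ge\Psi_1+z_1 ,$$

which is the deficit bound at slot $t_N$.

*Step 4: the delay.* In phase $N$, we have $\omega_N\ge u/2$. Hence $m_{NN}\ge4N$ and $M_{NN}\le M_{N1}$. A queue rises by at most $u$ per slot, so $p_{N1}\le q_1(t_N)/V\le z_1+1$. Therefore

$$4N+z_N\le u/r_1^2+\tfrac49+z_1+1 ,$$

which gives $u/r_1^2\ge\Psi_1$. Finally,

$$D\ge\frac{\omega_1}{r_1}+\frac{\omega_N}{r_N}\ge\Big(\frac u{r_1}-1\Big)+1\ge\sqrt{\Psi_1/N}.$$

Each good period supplies one such slot, so these slots have lower density at least $1/(2N)$. ∎

## Appendix D. Proof of Theorem 4

Let $\gamma=1/\rho_N=(2\sqrt N-1)/N\le1$.

*Step 1: a scalar inequality.* For $\ell,\ell^*\ge0$, put $s=1$ if $\ell\le\ell^*$, and $s=1/N$ otherwise. We claim that

$$\frac{1+s\ell}{1+\ell^*}\,(\ell^*-\ell)\le\ell^*-\gamma\ell . \tag{10}$$

If $\ell\le\ell^*$, the fraction is at most 1. If $\ell\ge N\ell^*$, it is at least 1. In both cases the left side is at most $\ell^*-\ell$.

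Otherwise, $z=\ell/\ell^*$ lies in $(1,N)$ and the fraction is at least $z/N$. It then suffices that $z(1-z)/N\le1-\gamma z$. This is equivalent to $(z-\sqrt N)^2\ge0$.

*Step 2: one slot.* Let $\beta$ be an equilibrium at prices $p_j=q_j/V$, and let $\beta^*$ be any feasible profile. Write $\ell_j=\omega_j/r_j$ and $\ell_j^*=\omega_j^*/r_j^*$. Then

$$\frac{\omega_j^*-\omega_j}{r_j}=\frac{\ell_j^*-\ell_j}{1+\ell_j^*}. \tag{11}$$

We construct a deviation $\hat\beta$ with server loads $\omega^*$. On each server with $\omega_j>\omega_j^*$, every SBS scales its flow by $\omega_j^*/\omega_j$. Each SBS spreads the freed workload over the remaining servers in proportion to $\omega_j^*-\omega_j$.

On a server of the first kind, Cauchy–Schwarz gives $\sum_im_{ij}\beta_{ij}\ge\omega_j(1+\ell_j/N)/r_j$. On a server of the second kind, no flow decreases and $m_{ij}\le(1+\ell_j)/r_j$. In both cases, (10) and (11) give

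$$\sum_im_{ij}(\hat\beta_{ij}-\beta_{ij})\le\ell_j^*-\gamma\ell_j . \tag{12}$$

For the LAN, we have $1/r_0\le g_i\le\tau/(1-\tau)^2$ and $\sum_i\hat\lambda_i\le1$. So

$$\sum_ig_i(\hat\lambda_i-\lambda_i)\le\frac{\tau}{(1-\tau)^2}-\gamma\frac{\lambda}{r_0}.$$

Substituting these bounds into the variational form of (3) gives

$$\gamma D(\beta)+\sum_jp_j\omega_j\le D(\beta^*)+\sum_jp_j\omega_j^*+\frac{\tau}{(1-\tau)^2}. \tag{13}$$

The energy terms have coefficient 1 on both sides, which is why no budget is lost.

*Step 3: the drift.* The queue update gives

$$\tfrac12\|q(t+1)\|^2-\tfrac12\|q(t)\|^2\le B+\sum_jq_j(t)(\omega_j^t-b_j^t).$$

Let $\beta^*$ be generated by a stationary policy with $\mathbb E\omega_j^*\le\mathbb Eb_j$. The vector $\omega^{*,t}-b^t$ is independent of $q(t)$. Multiplying (13) by $V$ and taking expectations yields

$$\tfrac12\mathbb E\|q(t+1)\|^2-\tfrac12\mathbb E\|q(t)\|^2+\gamma V\,\mathbb ED^t\le B+V\Big(\mathbb ED(\beta^*)+\frac{\tau}{(1-\tau)^2}\Big).$$

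Sum over $t<T$, use $q(0)=0$, and take the infimum over policies.

*Step 4: tightness.* We adapt the fast/slow server construction of [9], [10] to exactly $N$ servers. Let $r=N^{-5/4}$, $\mu_1=1$, and $\phi_i=(1-r)/N$ for all $i$. Give each other server the rate $\mu'$ defined by

$$1/\mu'=1/r+(1-r)/(Nr^2)\sim N^{3/2}.$$

At zero prices, sending everything to server 1 satisfies (3), and its delay is $(1-r)/r\sim N^{5/4}$.

Now move a total workload of $N^{-3/4}$ evenly to the slow servers. Each receives $o(\mu')$, so the total delay is at most $(2+o(1))N^{3/4}$. The ratio is at least $(1-o(1))\sqrt N/2$, and $\rho_N\sim\sqrt N/2$.

Rescaling time to make $\sum_j\mu_j=1$ preserves the equilibrium and both delays. Taking $b_j=1$ then keeps all prices at zero. ∎

**Remark 2.** Inequality (12) holds server by server and depends only on the number of players. It therefore applies to $K$ dispatchers and any number of servers, and it may be multiplied by server-dependent holding costs. In the static game of [9], which has no LAN and no prices, summing it bounds the PoA by $K/(2\sqrt K-1)$. This matches the lower bound proved there.

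## Appendix E. Proof of Theorem 5

Take $0<s\le1/10$ and $0<\sigma<s/12$. Let

$$\mu=\Big(s,\ 1-\frac{13s}{12},\ \frac s{12}\Big),\quad \phi=\Big(s,0,\frac12\Big),\quad c=\frac12+\frac s4,\quad b=\Big(1,\ \frac12-\frac s{12}+3\sigma,\ 1\Big).$$

Condition (1) holds. Suppose SBSs 1 and 3 each retain $\mu_i-\sigma$ and send the rest to server 2. This keeps the budgets with slack and leaves $r_0>s/6$. Hence

$$D^{\rm opt}\le\frac{13s}{12\sigma}+O(1/s).$$

In any equilibrium, $\lambda_3>\frac12-\frac s{12}$, so $r_0+\lambda_1=c-\lambda_3<s/3$. It follows that

$$\beta_{11}>2s/3,\qquad \beta_{31}<s/3,\qquad \beta_{32}>s/3>\beta_{12}.$$

Add the inequalities $M_{11}\le M_{12}$ and $M_{32}\le M_{31}$. The prices cancel, and we obtain

$$\frac{s}{3r_1^2}<m_{11}-m_{31}\le g_1+m_{12}-m_{32}\le g_1<\frac{s}{3r_0^2}.$$

Thus $r_0<r_1$, and $D\ge\lambda/r_0\ge1/(3r_1)$.

By conservation of workload, $\omega_2=\frac12-\frac s{12}+r_1+r_3$. Theorem 1 shows that the budget of SBS 2 is kept, so the upper long-run average of $r_1$ is at most $3\sigma$. By Jensen's inequality, the lower long-run average of $D$ is at least $1/(9\sigma)$.

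For small $\sigma$, the ratio to $D^{\rm opt}$ exceeds $1/(10s)$. Since $s$ can be arbitrarily small, the theorem follows. ∎
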